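# The Storage Needed for Quadratic Termination Without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nazareth's conjugate direction algorithm minimizes a quadratic function with a few vectors and without exact line searches, but it clears its memory every $n$ steps. We study the cost of giving up this restart. The methods considered repeat a fixed cycle of $\tau$ gradient evaluations, carry $m$ vectors and any number of scalars between cycles, and form linear combinations whose coefficients are rational functions of the stored data. These functions may depend on the Hessian. Let $k_s$ be the number of distinct eigenvalues of multiplicity greater than $s$. A method that terminates and never divides by zero, for almost every initial content of its memory, exists if and only if $k_s\le(m-s)\tau$ for some $0\le s<m$. The worst Hessians of order $n$ thus require $\sqrt{2n/\tau}+O(1)$ vectors. If division by zero after termination is permitted, at least half as many are still required. One extra vector and one extra evaluation per cycle suffice when only the multiplicities are known.

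**Key Words.** Unconstrained minimization, conjugate directions, quadratic termination, restarts, correction vectors, lower bounds on storage.

## 1. Introduction

A general function resembles a quadratic only near its minimum. By the time an algorithm arrives there, its memory holds vectors that were computed elsewhere. It is therefore natural to ask for termination on a quadratic from an arbitrary content of the memory, and to ask how much storage this takes.

Let
$$\psi(x)=\psi(x^*)+\tfrac12(x-x^*)^TA(x-x^*),$$
with $A$ symmetric, positive definite and of order $n$, and let $g$ denote the gradient. Nazareth (Ref. 1) generates search directions by
$$d_{j+1}=-y_j+\frac{y_{j-1}^Ty_j}{y_{j-1}^Td_{j-1}}\,d_{j-1}+\frac{y_j^Ty_j}{y_j^Td_j}\,d_j,\qquad y_j=g_{j+1}-g_j, \tag{1}$$
and collects the errors of the line searches in one correction vector. This gives the finite termination and small storage of the conjugate-gradient method (Refs. 2–3) without its exact searches. The algorithm does, however, keep a counter. After at most $n$ steps it applies the correction, sets the correction vector to zero, and returns to the negative gradient.

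Other termination theorems for methods with small storage also rely on a prescribed start; see Dixon (Ref. 4), Kolda, O'Leary, and Nazareth (Ref. 5), and Ansari-Önnestam and Forsgren (Ref. 6). Crowder and Wolfe (Ref. 7) and Powell (Ref. 8) showed that the conjugate-gradient method usually loses termination when its first direction is arbitrary. With a full matrix the situation is different: Gay (Ref. 9) proved that Broyden's method, when well defined, solves a linear system in $2n$ steps from an arbitrary initial matrix.

The negative results of Refs. 7–8 concern one recurrence. They leave open whether some other formula, using a few more vectors, could repair its own memory. More recent lower bounds treat other questions, such as acceleration of subspace methods with prescribed memories (Ref. 10) and the oracle complexity of nonsmooth minimization (Ref. 11).

Here we treat all methods that combine gradients and stored vectors by a fixed arithmetic formula. Suppose that such a method carries $m$ vectors, including the iterate, and repeats itself after every $\tau$ evaluations. Let $k_s$ be the number of distinct eigenvalues of $A$ whose multiplicity exceeds $s$, and put
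$$m^*(A,\tau)=\min_{s\ge0}\big\{s+\max(1,\lceil k_s/\tau\rceil)\big\}. \tag{2}$$
We prove the following, in exact arithmetic.

(a) Among methods that almost never divide by zero, termination from almost every state requires exactly $m^*(A,\tau)$ vectors. The method attaining this number has coefficients that depend on $A$.

(b) A method that is allowed to divide by zero after reaching $x^*$ still requires more than $m^*(A,\tau)/2$ vectors.

(c) With $m^*(A,\tau)+1$ vectors and $\tau+1$ evaluations per cycle, termination is possible without line searches, knowing only the multiplicities of the eigenvalues.

We also consider methods with a prescribed start, fixed $m$ and $\tau$, and no redundant vectors. If such a method terminates within a bounded time after the function becomes quadratic, then its states contain a counter whose period is at least of order $n$. In this sense, the counter of Ref. 1 cannot be removed.

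Several ingredients are borrowed. Lemma 2.2 is a variant of Fitting's lemma; Sadel and Xu (Ref. 12) have a related bound on the nilpotency index of analytic cocycles. The constructions use deadbeat control (Ref. 13), polynomial extrapolation (Ref. 14), and Prony's method. The nested subspaces of the IDR($s$) method (Ref. 15) already point to termination without restarts, using $O(s)$ vectors, when no multiplicity exceeds $s$. Our contribution is the lower bounds and the matching count for every Hessian.

Section 2 defines the methods and proves the lower bounds. Section 3 gives the algorithms. Section 4 collects the consequences and treats prescribed starts.

## 2. Basic Relations

The *state* $\sigma$ of a method consists of a point $x$, vectors $v_2,\dots,v_m\in\mathbb R^n$, and finitely many scalars. Further points can be stored as differences from $x$. A *cycle* evaluates the function and gradient $\tau\ge1$ times and produces a new state $\Phi(\sigma)$. We make three assumptions.

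(a) Each evaluation point, and the new $x$, is the old $x$ plus a linear combination of the $v_i$ and the gradients found so far in the cycle. Each new $v_i$ is a linear combination of the same vectors.

(b) The coefficients and the new scalars are obtained from $\sigma$ by a fixed finite sequence of additions, subtractions, multiplications, and divisions. Real constants may be used, and they may depend on $\psi$.

(c) The function being minimized is $\psi$.

There is no limit on temporary storage within a cycle. Function values, inner products, and exact step lengths are all available under (b). Tests and square roots are not.

For example, recurrence (1) with its correction vector, run without restarts and with rational step lengths, fits with $m=5$ and $\tau=2$. A complete pass of the algorithm of Ref. 1, with such step lengths, is a cycle with $m=1$ and $\tau=k_0+1$ for almost every starting point.

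The states at which a cycle divides by zero form the zero set of a polynomial. Hence the set $D_N$ of states from which $N$ cycles can be completed is the complement of an algebraic set. It is open, and it is either empty or of full measure. On $D_N$, the states $\sigma_t=\Phi^t(\sigma)$, $t\le N$, are rational functions of $\sigma$ without poles. Write $x_t$ for the point stored in $\sigma_t$.

We say that a method *terminates* if it reaches $x_t=x^*$ from a set of initial states of positive measure. A rational function that vanishes on a set of positive measure is zero. So a method terminates exactly when, for some $N$,
$$D_N\ne\emptyset,\qquad x_N=x^*\ \text{ throughout } D_N. \tag{3}$$
We call a method *persistent* if every $D_N$ is nonempty. Equivalently, it can be run forever from almost every state.

Since $\Phi$ maps $D_{t+1}$ into $D_t$, an identity that holds throughout $D_t$ holds throughout $D_{t+1}$ with all times increased by one. We call this the *shift principle*. It is the only place where the absence of restarts is used.

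Put
$$X=(x-x^*,v_2,\dots,v_m),\qquad e=(1,0,\dots,0)^T\in\mathbb R^m.$$

**Lemma 2.1.** There is an $m\times m$ matrix $M(z;\sigma)$, polynomial in $z$ and rational without poles on $D_1$, such that $M_t(z)=M(z;\sigma_t)$ satisfies
$$u^TX_{t+1}=u^TX_tM_t(\lambda)\qquad\text{whenever }Au=\lambda u. \tag{4}$$
Every minor of $M$ has degree at most $\tau$ in $z$. The $(1,1)$ entry of a product of $j$ such matrices has degree at most $j\tau$ and equals $1$ at $z=0$.

**Proof.** Let $Y_l$ be $X$ with the first $l$ gradients of the cycle appended as columns. The $l$th evaluation point has the form $x^*+Y_{l-1}c_l$, and its gradient is $AY_{l-1}c_l$. Therefore
$$u^TY_l=u^TY_{l-1}\,(I,\ \lambda c_l).$$
By (a), the new $X$ is $Y_\tau F$, where the first row of $F$ is $e^T$. Take
$$M(z)=(I,\ zc_1)\cdots(I,\ zc_\tau)F.$$
In each of the first $\tau$ factors, $z$ occurs in only one column, so all minors of that factor have degree at most one. The Cauchy–Binet formula gives the bound on the minors of $M$. Finally, $e^TM(0)=e^T$, and this property passes to products. □

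The next lemma says that a product whose ranks cannot increase under a shift has its kernel determined by its last few factors.

**Lemma 2.2.** Let $M_0,\dots,M_{N-1}$ be $m\times m$ matrices over a field. Let $\rho(i,j)$ be the rank of $M_i\cdots M_{j-1}$, with $\rho(i,i)=m$, and suppose that
$$\rho(i+1,j+1)\le\rho(i,j),\qquad 0\le i\le j<N. \tag{5}$$
If $m-\rho(0,N)\le d\le N$, then
$$\ker(M_0\cdots M_{N-1})=\ker(M_{N-d}\cdots M_{N-1}).$$

**Proof.** For $i<j$, define the nonnegative integer
$$\delta(i,j)=\rho(i+1,j)-\rho(i,j).$$
The Frobenius rank inequality gives
$$\rho(i,j)+\rho(i+1,j+1)\le\rho(i+1,j)+\rho(i,j+1),$$
so $\delta(i,j)$ is nonincreasing in $j$. By (5),
$$\delta(i,j+1)\le\rho(i,j)-\rho(i,j+1).$$
Summing over $j=i,\dots,N-1$, we obtain
$$(N-i)\,\delta(i,N)\le m-\rho(i,N)\le m-\rho(0,N)\le d.$$
Thus $\delta(i,N)=0$ for $i<N-d$, and $\rho(0,N)=\rho(N-d,N)$. The two kernels have equal dimension, and one contains the other. □

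**Theorem 2.1.** If a method satisfying (a)–(c) terminates, then
$$k_{m-1}\le m\tau. \tag{6}$$

**Proof.** Choose $N$ as in (3), and work over the field of rational functions of $\sigma$. Let $\lambda$ have multiplicity at least $m$, and let the columns of $U$ be a basis of its eigenspace. Then $U^TX_0$ has rank $m$. By (3) and (4),
$$U^TX_0M_0(\lambda)\cdots M_{N-1}(\lambda)e=0,$$
and hence $M_0(\lambda)\cdots M_{N-1}(\lambda)e=0$.

The shift principle, applied to minors, shows that the matrices $M_t(\lambda)$ satisfy (5). With $d=\min(m,N)$, we conclude from Lemma 2.2 that
$$M_{N-d}(\lambda)\cdots M_{N-1}(\lambda)e=0.$$
So each of the $k_{m-1}$ eigenvalues in question is a root of $e^TM_{N-d}(z)\cdots M_{N-1}(z)e$. By Lemma 2.1, this polynomial is nonzero and has degree at most $m\tau$. □

For persistent methods we can say more. A stored vector can either retain old information indefinitely or serve as an accumulator that is eventually emptied. The next proof shows that the numbers of vectors used in these two ways must be added.

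**Theorem 2.2.** If a persistent method satisfying (a)–(c) terminates, then
$$k_s\le(m-s)\tau\qquad\text{for some }s\in\{0,\dots,m-1\}. \tag{7}$$

**Proof.** *The shift becomes injective.* Let $I_t$ be the ideal of real polynomials $f$ such that $f(\sigma_t)=0$ identically in $\sigma$. These ideals increase with $t$, by the shift principle. By Hilbert's basis theorem, they are constant from some time $t_0$ on.

Let $\mathbb F$ be the field of rational functions generated over $\mathbb R$ by the coordinates of $\sigma_{t_0}$. It contains the coordinates of all later states. Since $I_{t_0}=I_{t_0+1}$, the assignment $f(\sigma_{t_0})\mapsto f(\sigma_{t_0+1})$ defines a field embedding $\varphi:\mathbb F\to\mathbb F$. It fixes $\mathbb R$ and sends $\sigma_t$ to $\sigma_{t+1}$ for $t\ge t_0$. Extend it to $\mathbb F(z)$ by $\varphi(z)=z$. It preserves ranks of matrices and degrees of polynomials.

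Write $M=M_{t_0}$ and
$$P_j=M\,\varphi(M)\cdots\varphi^{j-1}(M)=M_{t_0}\cdots M_{t_0+j-1}.$$
The rank of $P_j$ over $\mathbb F(z)$ is nonincreasing in $j$. Let $r$ be its limit. Lemma 2.1 gives $1\le r\le m$. By the shift principle, (3) holds for all large $N$. Fix such an $N\ge m$ with $\operatorname{rank}P_N=r$.

*The rank drops at no more than $\tau$ real points.* Let $\Lambda$ denote the $r$th compound, that is, the matrix of $r\times r$ minors. It is multiplicative. The matrix $\Lambda P_N$ has rank one. Let its column space be spanned by a vector $w(z)$ whose entries are polynomials over $\mathbb F$ with no common factor. We have
$$0\ne\Lambda P_{N+1}=(\Lambda P_N)\,\varphi^N(\Lambda M)=(\Lambda M)\,\varphi(\Lambda P_N).$$
Comparing column spaces gives
$$(\Lambda M)\,\varphi(w)=c\,w \tag{8}$$
for some nonzero $c\in\mathbb F(z)$. Since the entries of $w$ have no common factor, $c$ is a polynomial. The vectors $w$ and $\varphi(w)$ have the same degree, and the entries of $\Lambda M$ have degree at most $\tau$. Hence $\deg c\le\tau$.

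Iterating (8), we find
$$(\Lambda P_N)\,\varphi^N(w)=c\,\varphi(c)\cdots\varphi^{N-1}(c)\,w.$$
Let $\lambda$ be real with $c(\lambda)\ne0$. Then $\varphi^j(c)(\lambda)=\varphi^j(c(\lambda))\ne0$ for all $j$, and $w(\lambda)\ne0$. Thus $\Lambda P_N(\lambda)\ne0$. Substitution cannot raise the rank, so
$$\operatorname{rank}P_N(\lambda)=r. \tag{9}$$

*Eigenvalues of multiplicity at least $r$.* Let $\lambda$ be such an eigenvalue, with $c(\lambda)\ne0$. We claim that
$$P_N(\lambda)e=0. \tag{10}$$
Let $U$ be a basis of its eigenspace, and put $\xi=U^TX_{t_0}$. By (4), $\xi P_N(\lambda)=\varphi^N(\xi)$. Therefore
$$\operatorname{rank}\xi=\operatorname{rank}\xi P_N(\lambda)\le r.$$

If this rank is $r$, then $\xi P_N(\lambda)$ and $P_N(\lambda)$ have the same kernel, by (9). Termination gives $\xi P_N(\lambda)e=0$, and (10) follows.

Suppose instead that the rank is less than $r$. Take any real state $\sigma\in D_{t_0+N}$. There is a unit eigenvector $u$ for $\lambda$ that is orthogonal to every column of $X_{t_0}$. Given $b\in\mathbb R^m$, alter the state $\sigma_{t_0}$ by adding $\zeta ub^T$ to $X_{t_0}$. For small $\zeta$, the altered state lies in the open set $D_N$, so the run from it reaches $x^*$ after $N$ cycles. If $P^\zeta$ is the product of the $N$ matrices along that run, (4) gives
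$$\zeta\,b^TP^\zeta(\lambda)e=0.$$
Divide by $\zeta$ and let $\zeta\to0$. Since $b$ and $\sigma$ were arbitrary, (10) holds in this case too.

*Counting.* By (9), (10), and Lemma 2.2, the product of the last $m-r$ factors of $P_N(\lambda)$ annihilates $e$. By Lemma 2.1, this can happen for at most $(m-r)\tau$ values of $\lambda$. At most $\tau$ further eigenvalues are roots of $c$. Hence $k_{r-1}\le(m-r+1)\tau$, which is (7) with $s=r-1$. □

## 3. Implementation

Both algorithms of this section move a point $p$ by gradient steps of prescribed lengths. They use $s$ auxiliary vectors to remove the part of $p-x^*$ that lies in a certain invariant subspace $K$. The rest of the error involves only $k_s$ eigenvalues, and it is removed by staggered correction vectors.

Let $\mu_i$ be the multiplicities of the distinct eigenvalues, and put
$$\nu=\sum_i\min(\mu_i,s).$$
When $s=0$, we take $K=\{0\}$ and omit every operation involving the auxiliary vectors.

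**Lemma 3.1.** Given $h_0,\dots,h_{s-1}$, define $h_{j+s}=Ah_j$, and let $K$ be the span of all the $h_j$. For almost every choice of $h_0,\dots,h_{s-1}$, the following hold.

(i) Any $\nu$ consecutive $h_j$ form a basis of $K$.

(ii) The eigenvalues of $A$ on $K^\perp$ are the $k_s$ eigenvalues of multiplicity greater than $s$.

(iii) For almost every $\omega$, with $B=(I-\omega A)^\tau$, statement (i) also holds for the sequences $B^jh_j$ and $B^{-j}h_j$.

**Proof.** The space $K$ is invariant. Its intersection with the $i$th eigenspace is spanned by the projections of $h_0,\dots,h_{s-1}$. That intersection has dimension $\min(\mu_i,s)$ for almost every choice. This gives (ii) and $\dim K=\nu$.

Now list independent eigenvectors $u_0,\dots,u_{\nu-1}$, taking $\min(\mu_i,s)$ consecutive ones for each eigenvalue. For $j<s$, let $h_j$ be the sum of the $u_l$ with $l\equiv j\pmod s$. The eigenvalues within one such sum are distinct. By Vandermonde's determinant, $h_0,\dots,h_{\nu-1}$ are independent for this choice, and hence for almost every choice. The map from $(h_0,\dots,h_{s-1})$ to $(h_j,\dots,h_{j+s-1})$ is a linear bijection, so the same holds for every later group of $\nu$ vectors. This proves (i).

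Statement (iii) requires countably many determinants to be nonzero. Each is rational in $\omega$, and is nonzero at $\omega=0$ by (i). □

We next describe the corrections. Let $\omega_0,\omega_1,\dots$ be nonzero step lengths of period $\tau$, and put
$$\pi_j(z)=\prod_{l<j}(1-\omega_lz).$$
Besides $p$, we store points $z_1,\dots,z_a$. Suppose that a cycle starts at $p$ and that its steps use the gradients $g^{(0)},\dots,g^{(\tau-1)}$. With $z_0=p$, we perform simultaneously the updates
$$z_{i+1}\leftarrow z_i+\sum_{l=0}^{\tau-1}\gamma_{i\tau+l}\,g^{(l)},\qquad 0\le i<a. \tag{11}$$
The point $x$ of Section 2 is $z_a$ if $a\ge1$, and it is $p$ if $a=0$.

**Lemma 3.2.** Let $\pi$ be a polynomial of degree at most $a\tau$ with $\pi(0)=1$. There are unique numbers $\gamma_j$ such that
$$\pi(z)=1+z\sum_{j<a\tau}\gamma_j\pi_j(z). \tag{12}$$
Suppose that these numbers are used during $a$ cycles that start from $p=\bar p$ and consist only of the steps $p\leftarrow p-\omega_lg(p)$. Then, at the end,
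$$x-x^*=\pi(A)(\bar p-x^*).$$

**Proof.** The degree of $\pi_j$ is exactly $j$, which gives (12). The gradient after $j$ steps is $A\pi_j(A)(\bar p-x^*)$. By (11), the final $x$ is $\bar p$ plus the sum of these gradients with weights $\gamma_j$. □

### 3.1. Coefficients Depending on the Hessian

Suppose that $s<m$ satisfies $k_s\le(m-s)\tau$, and put $a=m-s-1$. Consider the $k_s$ eigenvalues of multiplicity greater than $s$. Choose the step lengths to include the reciprocals of $\min(\tau,k_s)$ of them. At most $a\tau$ remain. Choose $\pi$ to vanish at these, and fix $\gamma$ by (12).

Let $L\ge n$ be a multiple of $\tau$. We store $p,z_1,\dots,z_a$, an $n\times s$ matrix $W$ that is never changed, and a list of scalars $c=(c_0,\dots,c_{L-1})$ with $c_l\in\mathbb R^s$. If the steps
$$p\leftarrow p-\omega_lg(p)+Wc_l,\qquad l=0,\dots,L-1, \tag{13}$$
were all taken, the final error would be
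$$\bar\varepsilon=\pi_L(A)A^{-1}g(p)+Rc,\qquad Rc=\sum_{l<L}\ \prod_{l<i<L}(I-\omega_iA)\,Wc_l.$$
One cycle is as follows.

*Step 1.* Evaluate $g(p)$ and replace $c$ by $c-R^+\bar\varepsilon$, where $R^+$ is the pseudoinverse.

*Step 2.* Take the first $\tau$ steps of (13), and perform (11).

*Step 3.* Delete the first $\tau$ entries of $c$ and append $\tau$ zero entries.

**Theorem 3.1.** If (7) holds, this is a persistent, terminating method satisfying (a)–(c), with $m$ vectors and $\tau$ evaluations per cycle.

**Proof.** The matrix $A$ enters only through scalar coefficients, so (a) holds. Where $R$ has its maximal rank, the Cayley–Hamilton theorem expresses $R^+$ rationally in $W$. The only divisor is the product of the nonzero eigenvalues of $RR^T$, which is a polynomial in $W$. Since $W$ never changes, (b) holds and the method is persistent.

Let $K$ be the space of Lemma 3.1 generated by the columns of $W$. The products defining $R$ have degrees $0,\dots,L-1$ in $A$, so the range of $R$ is $K$. After the first Step 1, therefore, $\bar\varepsilon\in K^\perp$. In each later cycle, $\bar\varepsilon$ is its previous value multiplied by $\pi_\tau(A)$. It stays in $K^\perp$, and Step 1 makes no further change.

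After $L/\tau$ cycles, $c=0$ and $p-x^*\in K^\perp$. After one more cycle, the components belonging to the eigenvalues $1/\omega_l$ are zero. By Lemma 3.1(ii), $\pi(A)(p-x^*)=0$. Lemma 3.2 gives $x=x^*$ after $a$ further cycles. □

### 3.2. Coefficients Computed from Function Values and Gradients

The preceding method shows that Theorem 2.2 is exact, but it needs $A$. We now remove this need. Fix $0\le s\le n$, and put $k=k_s$ and $a=\lceil k/\tau\rceil$. All step lengths equal a stored scalar $\omega$, which is never changed.

At the start of cycle $t$, the stored vectors are $p_t$, the points $z_1,\dots,z_a$, and $h_t,\dots,h_{t+s-1}$. The cycle takes $\tau$ gradient steps and then adds $\alpha_th_t$. With $\varepsilon_t=p_t-x^*$ and $B=(I-\omega A)^\tau$, we have
$$\varepsilon_{t+1}=B\varepsilon_t+\alpha_th_t. \tag{14}$$
Scalar records are kept in lists of fixed length, from which the oldest entries are dropped. Their initial contents are arbitrary.

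*Choice of $\alpha_t$.* For each of the latest $\nu+s$ cycles $i$, we record
$$h_i^Th_{i+l}\quad(0\le l\le s),\qquad \eta_i=h_i^Tg(p_i),\qquad \alpha_i.$$
By the symmetry of $A$, $h_i^Th_j=h_{i+s}^Th_{j-s}$. If $j-i>s$, this identity brings the two indices closer together and keeps them in $[i,j]$. Hence the records contain the entire Gram matrix of $h_{t-\nu-s+1},\dots,h_t$.

Take the first $\nu$ of these vectors as a basis of $K$. Their images under $A$ belong to the same list. Inverting the Gram matrix of the basis therefore gives the matrix of $A$ on $K$, and with it the coordinates of every $h_j$ with $j>t-\nu-s$.

In these coordinates, we find $\hat\varepsilon_t\in K$ from the $\nu$ equations
$$\eta_i=(AB^{i-t}h_i)^T\Big(\hat\varepsilon_t-\sum_{j=i}^{t-1}\alpha_jB^{t-1-j}h_j\Big),\qquad t-\nu<i\le t. \tag{15}$$
We then solve
$$\hat\varepsilon_t+\sum_{j=t}^{t+\nu-1}\beta_jB^{t-1-j}h_j=0 \tag{16}$$
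and set $\alpha_t=\beta_t$.

*Choice of $\gamma$.* Number the gradient steps consecutively across cycles. Let $f_l$ and $g_l$ be the function value and gradient at the start of step $l$. We record the latest $2k$ terms of the sequence
$$\theta_{2l}=g_l^Tg_l,\qquad \theta_{2l+1}=2(f_l-f_{l+1})/\omega-g_l^Tg_l.$$
Using the $k$ consecutive values of $j$ that these terms allow, we solve
$$\sum_{i=0}^k\chi_i\theta_{j+i}=0,\qquad \sum_{i=0}^k\chi_i=1. \tag{17}$$
We set $\gamma_j=-\omega\sum_{i>j}\chi_i$. In (12), this corresponds to $\pi(z)=\sum_i\chi_i(1-\omega z)^i$.

One cycle is as follows.

*Step 1.* If $k>0$, compute $\gamma$ from (17).

*Step 2.* Evaluate $g(p_t)$ and set $h_{t+s}=g(p_t+h_t)-g(p_t)$. Record the inner products.

*Step 3.* Compute $\alpha_t$ from (15) and (16).

*Step 4.* Take $\tau$ steps $p\leftarrow p-\omega g(p)$, record the $\theta_j$, and perform (11).

*Step 5.* Add $\alpha_th_t$ to $p$, and discard $h_t$.

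**Theorem 3.2.** This method satisfies (a)–(c), and its formulas depend only on $s$, $\nu$, $k_s$, and $\tau$. It carries $s+1+\lceil k_s/\tau\rceil$ vectors and $O((s+1)n)$ scalars, and it makes at most $\tau+1$ evaluations per cycle. It is persistent, and from almost every state it reaches $x^*$ within $3n$ cycles.

**Proof.** The counts and conditions (a)–(c) follow from the description. We assume the conclusions of Lemma 3.1, that $\omega\ne0$ and $I-\omega A$ is invertible, and that the $K^\perp$ part of $\varepsilon_0$ has a nonzero component for each of its $k$ eigenvalues. These assumptions exclude only a null set.

For the moment, suppose also that no division by zero occurs before the records are valid. Let $s\ge1$. For $t\ge\nu+s-1$, the records used in Step 3 come from the actual run. By Lemma 3.1, the Gram matrix of the basis and the systems (15) and (16) are nonsingular. By (14), the orthogonal projection of $\varepsilon_t$ on $K$ satisfies (15), so it equals $\hat\varepsilon_t$. From (14) and (16),
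$$\hat\varepsilon_{t+1}+\sum_{j=t+1}^{t+\nu-1}\beta_jB^{t-j}h_j=0.$$
The solution of (16) in the next cycle is therefore $(\beta_{t+1},\dots,\beta_{t+\nu-1},0)$. It follows that $\hat\varepsilon_t=0$ and $\alpha_t=0$ for all $t\ge2\nu+s-1$.

From then on, or from the outset if $s=0$, the point $p$ moves only by gradient steps, and its error lies in $K^\perp$. For such steps,
$$f_l-f_{l+1}=\tfrac12\omega\,g_l^T(g_l+g_{l+1}),$$
so $\theta_{2l+1}=g_l^Tg_{l+1}$. The new terms thus have the form
$$\theta_j=\sum_{i=1}^kw_i(1-\omega\lambda_i)^j,\qquad w_i>0,$$
where the $\lambda_i$ are the eigenvalues on $K^\perp$.

After $a+1$ more cycles, all terms in (17) have this form. By Vandermonde's determinant, (17) is then equivalent to
$$\pi(\lambda_1)=\dots=\pi(\lambda_k)=0,\qquad \pi(0)=1.$$
It is nonsingular, and its solution is the same in every later cycle. Lemma 3.2 gives $x=x^*$ after $a$ further cycles. Since $\nu+a\le\nu+k\le n$, the total is at most $2n+\max(s,1)\le3n$.

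It remains to exclude division by zero. Start from vectors and a step length satisfying the assumptions above, with $\varepsilon_0\in K^\perp$. Fill the records by a preliminary run in which $\alpha_t=0$ is imposed. From the resulting state, the argument just given shows that all systems are nonsingular forever. Hence every $D_N$ is nonempty, and so has full measure. □

**Remark 3.1.** If $A$ has simple eigenvalues, take $s=\tau=1$. The method then carries two vectors and $O(n)$ scalars, and it terminates within $2n$ cycles. Repeated eigenvalues are thus essential to any lower bound that grows with $n$. We make no claim about the operation count, temporary storage, or numerical stability of either algorithm.

## 4. Results

### 4.1. A Given Hessian

**Theorem 4.1.** For every $A$ and $\tau$, the least number of vectors carried by a persistent, terminating method satisfying (a)–(c) is $m^*(A,\tau)$. Every terminating method satisfying (a)–(c), persistent or not, carries at least $(m^*(A,\tau)+1)/2$ vectors.

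**Proof.** Condition (7) is equivalent to $m\ge m^*(A,\tau)$. So the first statement follows from Theorems 2.2 and 3.1. For the second, put $s=m-1$ in (2) and use (6). This gives $m^*(A,\tau)\le2m-1$. □

Taking the minimizing $s$ of (2) in Theorem 3.2 proves statement (c) of the introduction.

### 4.2. The Worst Hessian of a Given Order

**Corollary 4.1.** Every Hessian of order $n$ admits a persistent, terminating method satisfying (a)–(c), with $m$ vectors and $\tau$ evaluations per cycle, if and only if
$$n<m+\tfrac12\tau m(m+1). \tag{18}$$
If $n\ge m(m\tau+1)$, there is a Hessian of order $n$ on which no method satisfying (a)–(c) with these parameters terminates, persistent or not.

**Proof.** If (7) fails, then
$$n=\sum_{s\ge0}k_s\ge\sum_{s=0}^{m-1}\big((m-s)\tau+1\big)=m+\tfrac12\tau m(m+1).$$
Conversely, suppose that (18) fails. Take $\tau$ eigenvalues of each multiplicity $1,\dots,m$, and one more eigenvalue whose multiplicity makes up the order $n$. This last multiplicity is at least $m$. Then $k_s=(m-s)\tau+1$ for all $s<m$, and (7) fails.

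For the last statement, take $m\tau+1$ eigenvalues of multiplicity at least $m$ and apply Theorem 2.1. □

For instance, let $A$ have eleven eigenvalues of multiplicity five. No rational choice of coefficients and step lengths makes the unrestarted recurrence (1), with its correction vector, terminate from a set of states of positive measure. Table 1 shows the trade-off in a larger dimension.

*Table 1. Vectors needed for the worst Hessian of order $n=10^4$.*

| $\tau$ | Persistent methods (exact) | All methods satisfying (a)–(c) (lower bound) |
|---|---|---|
| 1 | 140 | 100 |
| 10 | 45 | 32 |
| 100 | 14 | 10 |
| 10,000 | 1 | 1 |

### 4.3. Methods with a Prescribed Start

A method with a prescribed start may never visit most states. It can even imitate a counter by arithmetic alone, by permuting a list of zeros and ones cyclically. We show that a counter of some kind must be present.

Suppose that (a) holds, and that the coefficients and new scalars are computed by fixed arithmetic from the state and the returned function values and gradients. Fix the initial state. Let $S_t$ be the set of states that can occur after $t$ cycles when the returned numbers are arbitrary, and assume that every $S_t$ is nonempty.

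In this subsection, closure and density refer to the Zariski topology. The closures of $\bigcup_{j\ge t}S_j$ decrease with $t$, so they equal one algebraic set $V$ for all $t\ge t_0$. Let $q$ be the number of irreducible components of $V$. The next lemma shows that these components count the cycles modulo $q$.

**Lemma 4.1.** The components can be numbered $V_0,\dots,V_{q-1}$ so that $V_i$ is the closure of $\bigcup_{j\ge0}S_{t_0+i+jq}$, and every completed cycle maps $V_i$ into $V_{i+1\bmod q}$.

**Proof.** Each $S_t$ is a rational image of a nonempty Zariski-open subset of a Euclidean space, so it is irreducible. For $t\ge t_0$, it therefore lies in a component. Every component contains some $S_t$, because their union is dense.

A cycle is thus defined somewhere on the product of each component with the space of returned numbers. This product is irreducible, and the cycle maps a dense part of it into $V$. Hence the whole image lies in one component, which we select as the successor.

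Start with a component containing $S_{t_0}$ and follow successors. The $j$th component visited contains $S_{t_0+j}$. Every tail of the sequence $S_t$ has dense union, so every component is visited infinitely often. The successor map is therefore a cyclic permutation. Finally, the $q$ closures in the statement cover $V$, and each lies in its own component. Each must equal that component. □

**Theorem 4.2.** Assume that $v_2,\dots,v_m$ are linearly independent at some state of $V$. Assume also that, for each quadratic $\psi$ whose Hessian has the same eigenvalues and multiplicities as $A$, there is an $N$ with the following property. For every $t$, and for a set of positive measure of numbers returned in the first $t$ cycles, the method reaches the minimum of $\psi$ within $N$ further cycles when all later numbers come from $\psi$. Then
$$k_{m-1}\le(m+1)q\tau.$$

**Proof.** We may assume that $k_{m-1}\ge1$. Choose a component $V_i$ containing a state at which $v_2,\dots,v_m$ are independent. Choose $x^*$ so that $X$ has rank $m$ at that state. Then rotate the Hessian so that $U^TX$ has rank $m$ for every eigenspace basis $U$ with at least $m$ columns. Almost every rotation has this property.

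By the hypothesis and Lemma 4.1, the states from which this quadratic is minimized within $N$ cycles are dense in $V_i$. Since $V_i$ is irreducible, there is one $j\le N$ such that $x_j$ is defined on a nonempty open part of $V_i$ and equals $x^*$ there. Over the field of rational functions on $V_i$, relation (4) gives
$$M_0(\lambda)\cdots M_{j-1}(\lambda)e=0$$
for every eigenvalue $\lambda$ of multiplicity at least $m$.

Group the factors from the left into blocks of $q$, leaving fewer than $q$ factors at the right. Since $q$ cycles map $V_i$ into itself, the block products satisfy (5). By Lemma 2.2, all but the last $m$ blocks can be discarded. Fewer than $(m+1)q$ factors remain, and Lemma 2.1 bounds the number of roots $\lambda$ by $(m+1)q\tau$. □

In particular, if the hypothesis holds for a Hessian with $\lfloor n/m\rfloor$ eigenvalues of multiplicity at least $m$, then
$$q\ge\frac{\lfloor n/m\rfloor}{(m+1)\tau}.$$
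For fixed $m$ and $\tau$, this is of the same order as the restart interval of Ref. 1.

## 5. Conclusions

Reference 1 showed that a method with a few vectors can do without exact line searches. Within the class (a)–(c), such a method cannot also do without long cycles, if it is to terminate from an arbitrary state on every quadratic. The worst case requires $m^2\tau$ to be at least of order $n$. For persistent methods, formula (2) gives the exact requirement for each Hessian.

The bounds concern exact termination and methods that stay in the span of their gradients and stored vectors. They do not exclude fast convergence, and they do not apply to methods that branch, as an adaptive restart test does.

Two gaps remain. For methods that may divide by zero after termination, we have determined the storage only within a factor of two. We also do not know whether the extra vector and the extra evaluation of Theorem 3.2 are necessary when the Hessian is unknown.

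## References

1. NAZARETH, L., *A Conjugate Direction Algorithm Without Line Searches*, Journal of Optimization Theory and Applications, Vol. 23, pp. 373–387, 1977.
2. HESTENES, M. R., and STIEFEL, E., *Methods of Conjugate Gradients for Solving Linear Systems*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 409–436, 1952.
3. FLETCHER, R., and REEVES, C. M., *Function Minimization by Conjugate Gradients*, Computer Journal, Vol. 7, pp. 149–154, 1964.
4. DIXON, L. C. W., *Conjugate Gradient Algorithms: Quadratic Termination Without Linear Searches*, Journal of the Institute of Mathematics and Its Applications, Vol. 15, pp. 9–18, 1975.
5. KOLDA, T. G., O'LEARY, D. P., and NAZARETH, L., *BFGS with Update Skipping and Varying Memory*, SIAM Journal on Optimization, Vol. 8, pp. 1060–1083, 1998.
6. ANSARI-ÖNNESTAM, A., and FORSGREN, A., *Finite Newton-Step Generation via Subspace Quasi-Newton Methods for Quadratic Problems*, arXiv:2407.03072, 2024.
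7. CROWDER, H., and WOLFE, P., *Linear Convergence of the Conjugate Gradient Method*, IBM Journal of Research and Development, Vol. 16, pp. 431–433, 1972.
8. POWELL, M. J. D., *Some Convergence Properties of the Conjugate Gradient Method*, Mathematical Programming, Vol. 11, pp. 42–49, 1976.
9. GAY, D. M., *Some Convergence Properties of Broyden's Method*, SIAM Journal on Numerical Analysis, Vol. 16, pp. 623–630, 1979.
10. KURUZOV, I., DOROFEEV, I., and GASNIKOV, A., *Forgetting Matters: When Subspace Optimization Accelerates Without the Strong Convexity Parameter*, arXiv:2611.00727, 2026.
11. MARSDEN, A., SHARAN, V., SIDFORD, A., and VALIANT, G., *Efficient Convex Optimization Requires Superlinear Memory*, arXiv:2203.15260, 2022.
12. SADEL, C., and XU, D., *Singular Analytic Linear Cocycles with Negative Infinite Lyapunov Exponents*, Ergodic Theory and Dynamical Systems, Vol. 39, pp. 1082–1098, 2019.
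13. KALMAN, R. E., *On the General Theory of Control Systems*, Proceedings of the First IFAC Congress, Moscow, 1960.
14. CABAY, S., and JACKSON, L. W., *A Polynomial Extrapolation Method for Finding Limits and Antilimits of Vector Sequences*, SIAM Journal on Numerical Analysis, Vol. 13, pp. 734–752, 1976.
15. SONNEVELD, P., and VAN GIJZEN, M. B., *IDR(s): A Family of Simple and Fast Algorithms for Solving Large Nonsymmetric Systems of Linear Equations*, SIAM Journal on Scientific Computing, Vol. 31, pp. 1035–1062, 2008.
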